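\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\tau_{\mathrm{cube}}}
\newcommand{\ts}{\tau_\star}

\begin{document}

\title{Variance inflation and the limits of valid uncertainty quantification about the model in Gaussian linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
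In a full-rank Gaussian linear model with $p$ variables, the hyper-cube inferential model, or max-$t$ rule, gives valid statements about which variables belong in the model. We compare it with all procedures that control the probability of selecting an irrelevant variable. The criterion is the smallest standardized coefficient that is selected with a prescribed probability, whatever the other coefficients are. Let $w$ be the expected maximum of the standardized least-squares errors and $\kappa$ the largest variance inflation factor. Apart from a common factor due to estimating the error variance, the squared threshold of the hyper-cube is $\{1+o(1)\}w^2$ as $w\to\infty$. We prove that no valid procedure gets below $\{1-o(1)\}w^2-\log\kappa-O(\log\log p)$. So the hyper-cube is asymptotically optimal, with the exact constant, when $\log\kappa=o(w^2)$. The bound is attained: for each $\gamma>0$ there are designs with $\kappa\le p^\gamma$ and $\log^2p$ or more residual degrees of freedom on which the ratio of the best threshold to that of the hyper-cube tends to $(1-\gamma/2)_+^{1/2}$. Over designs with at most $p$ variables and variance inflation at most $\kappa$, the largest factor by which the hyper-cube can be beaten has order $\min(\log ep,\log e\kappa)^{1/4}$.
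\end{abstract}

\section{Introduction}
\label{S:intro}

\subsection{Background}

A regression analysis usually starts with more predictors than are expected to matter, and one of its aims is to say which of them do. \citet{mxzl} treat this as a problem of uncertainty quantification in the inferential model (IM) framework of \citet{imbasics}. They require calibration for all assertions about the model at once, and they arrive at a predictive random set shaped like a hyper-cube. The resulting selection rule keeps a variable when its $t$-statistic exceeds a quantile of the largest null $t$-statistic. This is the single-step max-$t$ rule \citep{wy}.

They also ask whether this IM is the most efficient one. Their answer compares fixed predictive random sets by a symmetry argument based on signed permutations, a group that preserves the law of the errors only for orthogonal designs. That leaves a basic question open. Can some other valid procedure, of any form, use the correlations in the design to find weaker signals?

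Existing optimality theory for familywise error control restricts the procedures or the dependence, or is computational. \citet{lrs} prove maximin results among monotone procedures. \citet{mmb} show that the permutation max-$t$ rule matches the best single-step threshold under block independence and sparsity. \citet{flr} obtain minimax separation rates for independent Gaussian observations. \citet{rosset} and \citet{dubey} compute optimal procedures for specified testing problems. For the global null hypothesis alone, it is known that dependence can be exploited \citep{halljin} and that a maximum test can be far from optimal \citep{abdl}. To our knowledge, no published result gives the sharp constant among all procedures for general correlated designs.

\subsection{Lack of optimality: an illustration}
\label{SS:illus}

A degenerate example shows why the answer is not obvious. Let $A$ be a $p\times d$ matrix with unit rows, any $d$ of them linearly independent. Suppose that we observe $\hat\theta=A(\mu+G)$, with $G\sim\nm_d(0,I)$, and want the non-zero entries of $\theta=A\mu$. If $d\approx(\log p)^{3/2}$, the rows can be nearly orthogonal, and the hyper-cube then needs $|\theta_j|\approx(2\log p)^{1/2}$. But if $\mu\neq0$, at most $d-1$ entries of $\theta$ vanish. So it is valid to test $\mu=0$ by a chi-square test and, after a rejection, to correct for only $d-1$ comparisons; this idea goes back to \citet{fisher} and \citet{shaffer}. Signals of order $d^{1/4}\approx(\log p)^{3/8}$ are then found.

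In regression the covariance matrix is non-singular and $\theta$ is unrestricted, so every pattern of zeros can occur and this argument breaks down. We show that the gain can survive nonetheless, and that the variance inflation factor determines how much of it can.

\subsection{Main contributions}

We measure a valid procedure by its \emph{resolution}, the smallest standardized coefficient that it selects with a prescribed probability, uniformly in the other coefficients. Write $\tc$ for the resolution of the hyper-cube and $\ts$ for the best resolution. Let $w$ be the expected maximum of the standardized errors, $\kappa$ the largest variance inflation factor, and $R$ an explicit factor accounting for the residual degrees of freedom. For large $w$ one has $\tc\approx Rw$. All results concern full-rank Gaussian models, with the level and the power held fixed.

First, for every design and every $\eps>0$,
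\begin{equation}
\label{eq:headline}
(\ts/R)^2\ \ge\ (1-\eps)\,w^2-\log\kappa-C\log(e+\log p),
\end{equation}
where $C$ depends only on $\eps$, the level and the power (Theorem~\ref{thm:lower}). It follows that $\ts/\tc\to1$ whenever $w\to\infty$ and $\log\kappa=o(w^2)$. This needs no other condition on the correlations, and it holds even with one residual degree of freedom.

Second, the term $\log\kappa$ in \eqref{eq:headline} is exact, including its coefficient. For every $\gamma>0$ we give designs with $\kappa\le p^\gamma$, vanishing correlations between the estimates, and at least $\log^2p$ residual degrees of freedom, for which $\ts/\tc\to(1-\gamma/2)_+^{1/2}$ (Theorem~\ref{thm:attain}). The procedures that achieve this are randomized and are not meant to be practical.

Third, the largest value of $\tc/\ts$ over designs with at most $p$ variables and variance inflation at most $\kappa$ has order $\min(\log ep,\log e\kappa)^{1/4}$ (Theorem~\ref{thm:ratio}). So, for this criterion, the hyper-cube is not optimal up to any universal constant.

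The obstacle to \eqref{eq:headline} is that validity constrains a procedure only where coefficients are \emph{exactly} zero. We use a prior on a fine lattice, which the data cannot tell from a continuous Gaussian prior. The main technical result (Theorem~\ref{thm:hit}) shows that the posterior then puts an exact zero in any sufficiently rich set of selected variables.

\subsection{Outline of the paper}

Section~\ref{S:setup} defines validity and resolution. Section~\ref{S:general} gives the general result on zeros of lattice Gaussian vectors. Section~\ref{S:reg} states the results for regression, and Section~\ref{S:discuss} discusses their scope. The longer proofs are in the Appendix.

\section{Valid IMs for regression}
\label{S:setup}

\subsection{Association}

Consider Gaussian linear regression with a centered response, a centered $n\times p$ design $X$ of rank $p$, coefficients $\beta$, and error variance $\sigma^2$. Let $D$ be the diagonal part of $(X^\top X)^{-1}$, and put $\theta=D^{-1/2}\beta$ and $L=D^{-1/2}(X^\top X)^{-1}D^{-1/2}$. As in \citet{mxzl}, sufficiency reduces the data to
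\[
\hat\theta=\theta+\sigma Z,\qquad \hat\sigma=\sigma S,
\]
where $Z\sim\nm_p(0,L)$ and $\nu S^2$ is an independent chi-square variable with $\nu=n-p-1\ge1$ degrees of freedom. We include known $\sigma$ as the case $\nu=\infty$, $S=1$. Every positive definite correlation matrix $L$ arises from some $X$, so by a \emph{design} we mean a pair $(L,\nu)$. Define
\[
w=\E\max_jZ_j,\qquad \kappa=\max_j\,(L^{-1})_{jj},\qquad \ell=\log(e+\log p).
\]
Since $(L^{-1})_{jj}=(X^\top X)_{jj}D_{jj}$, the number $\kappa\ge1$ is the usual largest variance inflation factor.

\subsection{Validity}

Fix a level $\alpha$ and a power $\omega$ with $0<\alpha<\omega<1$. A \emph{selector} is a set $\hat J\subseteq\{1,\ldots,p\}$ that depends measurably on $(\hat\theta,\hat\sigma)$ and on independent randomization.

\begin{defn}
A selector is \emph{valid} if $\prob_{\theta,\sigma}\{\theta_j=0\text{ for some }j\in\hat J\}\le\alpha$ for all $(\theta,\sigma)$.
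\end{defn}

This is strong familywise error control. It also captures what a valid IM can say about single variables. Recall that a data-dependent belief function is valid if $\prob_{\theta,\sigma}\{\bel(A)\ge1-a\}\le a$ whenever $\theta\notin A$ and $0<a<1$. In that case $\hat J=\{j:\bel(\theta_j\ne0)\ge1-\alpha\}$ is a valid selector: apply validity to the union of the false assertions $\{\theta_j\neq0\}$ and use monotonicity of $\bel$. Conversely, given a valid selector, put mass $1-\alpha$ on $\{\theta:\theta_j\ne0\text{ for all }j\in\hat J\}$ and mass $\alpha$ on $\RR^p$. This is a valid belief function that returns $\hat J$.

\subsection{Efficiency}

\begin{defn}
The \emph{resolution} $\tau(\hat J)$ is the infimum of those $\tau>0$ for which
\[
\prob_{\theta,\sigma}\{j\in\hat J\}\ge\omega\quad\text{for all $j$ and all $(\theta,\sigma)$ with $|\theta_j|\ge\tau\sigma$}.
\]
The optimal resolution $\ts$ is the infimum of $\tau(\hat J)$ over valid selectors.
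\end{defn}

This asks for power one variable at a time, so a lower bound on $\ts$ also applies if all large coefficients must be found together. The hyper-cube IM selects $\{j:|\hat\theta_j|\ge c_\alpha\hat\sigma\}$, where $c_\alpha$ is the $1-\alpha$ quantile of $\|Z\|_\infty/S$. Its resolution is $\tc\ge\ts$. Let $q$ be the quantile function of $S$ and put
\[
R=q(\omega)/q(\alpha)\ge1.
\]
The function $q$ is continuous for each $\nu$ and tends to $1$ locally uniformly as $\nu\to\infty$. So, on compact subsets of $(0,1)$, the functions $\log q$ are bounded and equicontinuous uniformly in $\nu$. In particular $R$ is bounded, and $R\to1$ as $\nu\to\infty$.

\begin{prop}
\label{prop:cube}
For each $\eps>0$ there is $C=C(\eps,\alpha,\omega)$ such that $|\tc-Rw|\le\eps w+C$ for every design. Also $\ts\ge\Phi^{-1}(\omega)-\Phi^{-1}(\alpha)>0$.
\end{prop}

\begin{proof}
Take a small $\delta$. By Gaussian concentration there is $\lambda=\lambda(\delta)$ such that the events $|\,\|Z\|_\infty-w|>\lambda$ and $|Z_j|>\lambda$ each have probability at most $\delta$. Hence
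\[
\frac{w-\lambda}{q(\alpha+\delta)}\le c_\alpha\le\frac{w+\lambda}{q(\alpha-\delta)},\qquad
c_\alpha\,q(\omega-2\delta)-\lambda\le\tc\le c_\alpha\,q(\omega+\delta)+\lambda,
\]
and equicontinuity gives the first claim. The second is the Neyman--Pearson bound for testing $\theta=0$ against $\theta=\tau Le_1$ with $\sigma=1$, where $e_1=(1,0,\ldots,0)^\top$.
\end{proof}

\section{General results on exact zeros}
\label{S:general}

\subsection{Setup}

Throughout, $G$ is a standard Gaussian vector and $|\cdot|$ is the Euclidean norm. The \emph{width} of a finite family of vectors $(v_j)_{j\in T}$ is $W(T)=\E\max_{j\in T}\ip{v_j}{G}$; it is unchanged by translation. We use three standard facts \citep[Chapters~2, 5 and 13]{blm}. In the first two, the vectors lie in a ball with center $v_0$ and radius $r$.
\begin{itemize}
\item[(W1)] $\prob\{|\max_j\ip{v_j-v_0}{G}-W(T)|>\lambda r\}\le2e^{-\lambda^2/2}$.
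\item[(W2)] If $T$ is a union of $N$ non-empty sets $T_i$, then $W(T)\le\max_iW(T_i)+r(2\log N)^{1/2}$. In particular, $W(T)\le r(2\log|T|)^{1/2}$.
\item[(W3)] Decreasing the pairwise distances does not increase the width (Sudakov--Fernique). So $N$ vectors at mutual distance at least $a$ have width at least $ca(\log N)^{1/2}$, with $c>0$ universal.
\end{itemize}
Given a design, let $v_1,\ldots,v_p\in\RR^p$ be unit vectors with Gram matrix $L$. Then we may write $Z_j=\ip{v_j}{G}$, and the whole family has width $w$. The variance of $Z_j$ given the other coordinates is at least $1/\kappa$, so $|v_i-v_j|^2\ge1/\kappa$ for $i\ne j$. By (W3), $\log p\le C\kappa w^2$, and therefore
\begin{equation}
\label{eq:ell}
\ell\le C+\log\kappa+2\log(1+w).
\end{equation}

\subsection{Lattice Gaussian distributions}

Let $\phi_\Sigma$ be the $\nm(0,\Sigma)$ density, and let $\D_h(m,\Sigma)$ be the distribution on the lattice $h\ZZ^p$ with masses proportional to $\phi_\Sigma(x-m)$. We write $e^{\pm\eta}$ for a factor in $[e^{-\eta},e^\eta]$. The next lemma is a form of the smoothing bound of \citet{mr} and \citet{gpv}; part (c) is the convolution property used by \citet{peikert}.

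\begin{lem}
\label{lem:lattice}
For each $\eta>0$ there is $c_\eta>0$ with the following property. If $(\Sigma^{-1})_{jj}\le a^{-2}$ for all $j$ and $h\le c_\eta a(\log ep)^{-1/2}$, then, for every $m\in\RR^p$:
\begin{itemize}
\item[(a)] $h^p\sum_{x\in h\ZZ^p}\phi_\Sigma(x-m)=e^{\pm\eta/2}$;
\item[(b)] under $\D_h(m,\Sigma)$, the coordinates in a set $B$ all vanish with probability $e^{\pm\eta}h^{|B|}\phi_{\Sigma_{BB}}(m_B)$;
\item[(c)] the mixture of $\D_h(y,\Sigma)$ over $y\sim\nm(m,\Sigma')$ has masses $e^{\pm\eta}$ times those of $\D_h(m,\Sigma+\Sigma')$.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix~\ref{A:lattice}.
\end{proof}

\subsection{An intermediate value theorem}

The variables $Z_j$, $j\in T$, range from about $-W(T)$ to about $W(T)$. The following result says that their lattice versions take prescribed intermediate values exactly.

\begin{thm}
\label{thm:hit}
Let $\eps,\delta\in(0,1)$. For every $c>0$ small enough in terms of $(\eps,\delta)$, there is $C=C(\eps,\delta,c)$ such that the following holds for every design, with $h=c/(\kappa^{1/2}\log ep)$. Suppose that the vectors $v_j$, $j\in T$, lie in a ball of radius $r\in(0,1]$, that $m\in\RR^p$ satisfies $|m_j|\le M$ for $j\in T$, and that
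\begin{equation}
\label{eq:hit}
(1-\eps)W(T)^2\ge M^2+r^2(\log\kappa+C\ell)+C.
\end{equation}
Then a draw from $\D_h(m,L)$ has a zero coordinate in $T$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
See Appendices~\ref{A:aux} and \ref{A:hit}.
\end{proof}

Condition \eqref{eq:hit} with $r=1$ is what one would guess by pretending that there are $e^{W(T)^2/2}$ independent coordinates, each vanishing with probability about $\kappa^{-1/2}e^{-M^2/2}$. In fact the coordinates may form clusters at many scales, and a direct second moment argument fails. The proof spends most of the randomness on moving many coordinates close to zero. It then finds a scale at which many of them are well separated, and applies the second moment method at that scale only.

\section{Optimal model uncertainty in regression}
\label{S:reg}

\subsection{A bound for all valid IMs}

\begin{thm}
\label{thm:lower}
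For each $\eps\in(0,1)$ there is $C=C(\eps,\alpha,\omega)$ such that, for every design,
\[
(\ts/R)^2\ge(1-\eps)w^2-\log\kappa-C\ell.
\]
More generally, if the vectors $v_j$, $j\in T$, lie in a ball of radius $r\in(0,1]$, then
\begin{equation}
\label{eq:local}
(\ts/R)^2\ge(1-\eps)W(T)^2-r^2(\log\kappa+C\ell)-C.
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

\begin{cor}
\label{cor:optimal}
Along any sequence of designs with $w\to\infty$ and $\log\kappa=o(w^2)$, and with arbitrary $\nu\ge1$, we have $\ts\sim\tc\sim Rw$.
\end{cor}

\begin{proof}
By \eqref{eq:ell}, $\ell=o(w^2)$. Combine Theorem~\ref{thm:lower}, Proposition~\ref{prop:cube} and $\ts\le\tc$.
\end{proof}

By (W3), the corollary applies if $p\to\infty$ and $\kappa$ stays bounded. It also applies if $p\to\infty$, the off-diagonal entries of $L$ stay below a constant less than one, and $\kappa=p^{o(1)}$. In these cases no stepwise rule, closed test, or data-dependent predictive random set improves the resolution of the hyper-cube to first order.

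\subsection{Designs that attain the bound}

Polynomial variance inflation, with any exponent, is enough to change the conclusion.

\begin{thm}
\label{thm:attain}
Let $\gamma>0$, and let $p\to\infty$ with $\nu\ge\log^2p$.
\begin{itemize}
\item[(a)] There are matrices $L$ with $\kappa\le p^\gamma$, $\max_{i\ne j}|L_{ij}|\to0$ and $w^2\sim2\log p$, for which
\[
\ts/\tc\to(1-\gamma/2)_+^{1/2}.
\]
\item[(b)] If $\gamma>2$, there are matrices $L$ with $\kappa\le p^\gamma$ for which $\tc\ge c(\log p)^{1/2}$ and $\ts\le C(\log p)^{1/4}$ for large $p$. Here $c,C>0$ depend only on $(\gamma,\alpha,\omega)$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{A:attain}.
\end{proof}

These designs are small non-singular perturbations of the one in Section~\ref{SS:illus}. The data determine $\theta$ almost exactly, except for $d$ directions, and each hypothesis $\theta_j=0$ becomes a thin slab in $\RR^d$. The positions of the slabs are arbitrary, but their normals are generic, and this limits how they can intersect. We attach a low-dimensional flat to each slab so that, at any given point, most slabs through that point have their flat nearby. A single chi-square event rules out all of those false selections, and only the remaining slabs need a multiplicity correction.

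\subsection{The largest possible inefficiency}

The ratio in Theorem~\ref{thm:attain}(b) has the largest possible order.

\begin{thm}
\label{thm:ratio}
There are $c,C>0$, depending only on $(\alpha,\omega)$, such that for all $\bar p,\bar\kappa\ge1$,
\[
c\,\min(\log e\bar p,\log e\bar\kappa)^{1/4}\le\sup\frac{\tc}{\ts}\le C\,\min(\log e\bar p,\log e\bar\kappa)^{1/4},
\]
where the supremum is over designs $(L,\nu)$ with $p\le\bar p$ and $\kappa\le\bar\kappa$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:ratio}.
\end{proof}

\section{Discussion}
\label{S:discuss}

The hyper-cube was proposed on grounds of symmetry. Corollary~\ref{cor:optimal} supports it for a large class of designs that have no symmetry, and against every valid competitor. The condition involves only the expected maximum error and a routine collinearity diagnostic, and Theorem~\ref{thm:attain} shows that $\log\kappa=o(w^2)$ cannot be relaxed to $\log\kappa\le cw^2$ for any $c>0$.

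The results have limits. Resolution is a worst-case criterion and our least favorable coefficient vectors are dense, so gains at sparse coefficient vectors are not excluded. The improvements in Theorem~\ref{thm:attain} concern power for one variable at a time. We do not claim that they hold for finding all large coefficients together, or that the procedures control sign errors. Finally, when $\log\kappa$ is comparable to $w^2$, we have shown that the lower bound is attained by some designs. A formula for $\ts$ at each such design remains open.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lattice}}
\label{A:lattice}

By Poisson summation, the left side of (a) differs from $1$ by at most
\[
\sum_{k\in\ZZ^p\setminus\{0\}}\exp(-2\pi^2k^\top\Sigma k/h^2).
\]
Let $\Sigma=\Gamma\Gamma^\top$ be the Cholesky factorization. Then $k^\top\Sigma k=\sum_j(\sum_{i\ge j}\Gamma_{ij}k_i)^2$, and the conditional variance $\Gamma_{jj}^2$ is at least $1/(\Sigma^{-1})_{jj}\ge a^2$. Sum over $k_1,k_2,\ldots$ in turn, using $\sum_ke^{-b(k+x)^2}\le\sum_ke^{-bk^2}$. The error is at most $(\sum_{k\in\ZZ}e^{-2\pi^2a^2k^2/h^2})^p-1$, which is as small as we like, uniformly in $p$, if $c_\eta$ is small. This proves (a), and the same proof works in any dimension below $p$.

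For (b), factor $\phi_\Sigma$ into the density of the coordinates in $B$ and the conditional density of the rest. The conditional covariance has as its inverse a principal submatrix of $\Sigma^{-1}$, so (a) applies to it. For (c), apply (a) to $\Sigma$ and to $\Sigma+\Sigma'$, and use $\phi_\Sigma*\phi_{\Sigma'}=\phi_{\Sigma+\Sigma'}$.

\subsection{Two auxiliary lemmas}
\label{A:aux}

The first lemma uses part of the randomness to bring a wide subfamily close to zero. Splitting a Gaussian field into independent copies to study its level sets is a known device; see \citet{cdd}.

\begin{lem}
\label{lem:steer}
For $\delta\in(0,1)$ there is $\lambda=\lambda(\delta)$ with the following property. Let $(v_j)_{j\in T}$ be vectors of norm at most $1$, lying in a ball of radius $r$, with width $W$. Let $|m_j|\le M$, and let $a,b>0$ satisfy $a^2+b^2=1$. Suppose that
\[
W_-:=W-\lambda r\{\log(e+M/r)\}^{1/2}\ge(M+\lambda)/a.
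\]
Then there is an orthogonal projection $P$ of corank one, with $|Pv_j|\le r$, and a representation
\[
m_j+\ip{v_j}{G}=m_j'+b\ip{Pv_j}{G'},\qquad j\in T,
\]
in which $G'$ is standard Gaussian and independent of $m'$. With probability at least $1-\delta$, the set $T'=\{j\in T:|m_j'|\le\lambda r\}$ is non-empty and $(Pv_j)_{j\in T'}$ has width at least
\[
\{W_-^2-(M+\lambda)^2/a^2\}^{1/2}-\lambda r.
\]
\end{lem}

\begin{proof}
Choose $\lambda_0\ge1$ with $2e^{-\lambda_0^2/2}\le\delta/5$, and set $\lambda=4\lambda_0$. The center $v_0$ of the ball can be taken in the unit ball. Let $u$ be a unit vector with $v_0\in\RR u$, and let $P$ project onto $u^\perp$. Write $G=gu+P(aG_1+bG')$ with independent standard Gaussians $g$, $G_1$, $G'$, and put $m_j'=m_j+\ip{v_j}{u}g+a\ip{Pv_j}{G_1}$.

Cover $[-M,M]$ by at most $1+2M/r$ intervals of length $r$. By (W2), there is $T_0\subseteq T$ with width at least $W-r\{2\log(1+2M/r)\}^{1/2}$ on which every $m_j$ is within $r$ of one number $m_0\in[-M,M]$. Applying $P$ lowers the width by at most $r\E|g|\le r$. So $(Pv_j)_{j\in T_0}$ has width $W_0\ge W_-$.

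Condition on $g$, and assume $|g|\le\lambda_0$. Put $x=-m_0-\ip{v_0}{u}g$, so that $|x|\le M+\lambda$, and define $\varphi\in[0,\pi]$ by $\cos\varphi=x/(aW_0)$. With $G_2$ an independent copy of $G_1$, the vectors
\[
H=G_1\cos\varphi+G_2\sin\varphi,\qquad H'=G_1\sin\varphi-G_2\cos\varphi
\]
are independent standard Gaussians. Let $J$ maximize $\ip{Pv_j}{H}$ over $T_0$. With probability at least $1-2\delta/5$, both $|\ip{Pv_J}{H}-W_0|\le\lambda_0r$ and $|\ip{Pv_J}{H'}|\le\lambda_0r$. On that event,
\[
|a\ip{Pv_J}{G_1}-x|\le2\lambda_0r,\qquad\ip{Pv_J}{G_2}\ge W_0\sin\varphi-2\lambda_0r.
\]
The first inequality gives $|m_J'|\le r+3\lambda_0r$, so $J\in T'$. By Markov's inequality, for $G_1$ outside a set of probability $4\delta/5$, the event has conditional probability at least $1/2$. For such $G_1$, (W1) applied to $G_2$ shows that $(Pv_j)_{j\in T'}$ has width at least $W_0\sin\varphi-3\lambda_0r$. Finally, $W_0\sin\varphi=(W_0^2-x^2/a^2)^{1/2}$.
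\end{proof}

The second lemma produces an exact zero from many separated vectors.

\begin{lem}
\label{lem:second}
Given $\delta,c_0\in(0,1)$ and $K\ge1$, there are $c_1\in(0,1)$ and $C_1$ with the following property. Let $u_1,\ldots,u_N$ satisfy $|u_j|\le\rho$ and $|u_i-u_j|\ge c_0\rho$ for $i\neq j$. Put $y_j=m_j+\ip{u_j}{G}$, where $|m_j|\le K\rho$. Let $L$ be a positive definite correlation matrix, and let $E_1,\ldots,E_N$ be events such that
\[
\prob\Bigl(\bigcap_{j\in B}E_j\Bigm|G\Bigr)=e^{\pm\eta}h^{|B|}\phi_{t^2L_{BB}}(y_B),\qquad|B|=1,2.
\]
If $\eta\le c_1$, $t\le c_1\rho$ and $N\ge C_1(1+\rho/h)$, then $\prob(\bigcup_jE_j)\ge1-\delta$.
\end{lem}

\begin{proof}
Rescale so that $\rho=1$. Let $k$ be an integer to be chosen. Let $P$ project onto $k$ leading eigenvectors of $N^{-1}\sum_ju_ju_j^\top$ (onto everything if the dimension is smaller), and put $z_j=u_j-Pu_j$. The matrix has trace at most $1$, so the squares of its remaining eigenvalues sum to at most $1/k$. That is,
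\begin{equation}
\label{eq:decor}
N^{-2}\sum_{i,j}\ip{z_i}{z_j}^2\le1/k.
\end{equation}
At most $N_k=(1+4/c_0)^{k+1}$ of the $u_j$ lie within $c_0/4$ of any given subspace of dimension at most $k+1$, because their projections onto it are $c_0/2$-separated points of the unit ball.

Condition on $PG$. Let $I$ be the set of $j$ with $|z_j|>c_0/4$ and $|\ip{Pu_j}{G}|\le2\delta^{-1/2}$. If $N\ge4N_k$, then Markov's inequality gives $|I|\ge N/4$ with probability at least $1-\delta/2$; assume this. Put $\xi=y+tZ'$, with $Z'\sim\nm(0,L)$ independent. Let $f_j$ and $f_{ij}$ be the conditional densities at the origin of $\xi_j$ and $(\xi_i,\xi_j)$. Conditionally, $\prob(E_j)=e^{\pm\eta}hf_j$ and $\prob(E_i\cap E_j)=e^{\pm\eta}h^2f_{ij}$ for $i\ne j$.

Below, $c$ and $C$ depend on $(\delta,c_0,K)$ but not on $k$. For $j\in I$, the variable $\xi_j$ has bounded mean and variance in $[c_0^2/16,2]$, so $f_j\ge c$. Call $(i,j)\in I^2$ exceptional if $z_j$ is within $c_0/4$ of $\RR z_i$. For each $i$ there are at most $N_k$ such $j$, including $i$ itself. For any other pair, the variance of $\xi_j$ given $\xi_i$ is at least $c_0^2/16$, so their correlation is bounded away from $\pm1$. The ratio $f_{ij}/(f_if_j)$ is then a smooth function of parameters in a compact set, and it equals $1$ at correlation zero. Hence
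\[
f_{ij}/(f_if_j)\le1+C(|\ip{z_i}{z_j}|+t^2).
\]
Let $\Xi=|I|^{-1}\sum_{j\in I}1_{E_j}/(hf_j)$. Use \eqref{eq:decor}, and $\prob(E_i\cap E_j)\le\prob(E_i)$ for exceptional pairs, to get
\[
\E\,\Xi\ge e^{-\eta},\qquad\E\,\Xi^2\le e^\eta\{1+Ck^{-1/2}+Ct^2+CN_k/(Nh)\}.
\]
Choose $k$ large, then $c_1$ small and $C_1$ large. Then $\prob(\Xi>0)\ge(\E\,\Xi)^2/\E\,\Xi^2\ge1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hit}}
\label{A:hit}

It suffices to bound the failure probability by $4\delta$. Let $t=c_2(\log ep)^{-1/2}$, where $c_2$ and $\eta\le\delta$ are small constants, depending on $(\eps,\delta)$, to be fixed in Step~4. If $c\le c_\eta c_2$, then Lemma~\ref{lem:lattice} applies to $t^2L$. By part (c), at a cost of $\delta$ in probability, we may generate the lattice vector as
\[
\vartheta\sim\D_h(y,t^2L),\qquad y=m+(1-t^2)^{1/2}Z.
\]
If $c_2^2\le\eps/2$, the vectors $(1-t^2)^{1/2}v_j$ satisfy \eqref{eq:hit} with $\eps/2$ in place of $\eps$. After renaming, we may assume that $y_j=m_j+\ip{v_j}{G}$, that $|v_j|\le1$, and that \eqref{eq:hit} holds. Write $W=W(T)$ and take $\lambda$ from Lemma~\ref{lem:steer}. Constants $C_0$ depend only on $(\eps,\delta)$. The constant $C$ in \eqref{eq:hit} is chosen last and is as large as needed. Note that $W/r\ge W\ge C^{1/2}$ and $M\le W$.

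\medskip\noindent\emph{Step 1: removing the offsets.}
Apply Lemma~\ref{lem:steer} with $a=1-\eps/8$ and $b=(1-a^2)^{1/2}$. For large $C$ we have $W_-\ge(1-\eps/8)^{1/2}W$ and $(M+\lambda)^2/a^2\le M^2+\eps W^2/2$. So, by \eqref{eq:hit},
\[
W_-^2-(M+\lambda)^2/a^2\ge r^2(\log\kappa+C\ell)+3\eps W^2/8.
\]
Condition on a successful outcome of the lemma, and put $x_j=Pv_j/r$. We obtain a set $T_1$ on which
\[
y_j=br\,(m_j'+\ip{x_j}{G'}),\qquad|x_j|\le1,\qquad|m_j'|\le\lambda/b.
\]
The width $V$ of $(x_j)_{j\in T_1}$ satisfies $V\le W/r$ by (W3). Since $2\lambda W/r\le\eps(W/r)^2/8$, it also satisfies $V^2\ge\log\kappa+C\ell+\eps(W/r)^2/4$. Therefore
\begin{equation}
\label{eq:V}
(1-\eps/4)V^2\ge\log\kappa+C\ell,\qquad rV\ge(\eps C)^{1/2}/2.
\end{equation}

\medskip\noindent\emph{Step 2: choosing a scale.}
This step is in the spirit of the partitioning schemes of \citet{talagrand}. Put $\zeta=\eps/40$. Let $A_i$ be the largest width of a subfamily of $(x_j)_{j\in T_1}$ that lies in a ball of radius $\zeta^i$; thus $A_0=V$. Let $I$ be the least positive integer with $\zeta^I(2\log p)^{1/2}\le1$. Then $I\le C_0\ell$, and $A_I\le1\le\zeta V$ by (W2) and \eqref{eq:V}. The numbers
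\[
\Delta_i=(1-4\zeta)V\zeta^i+\zeta V/I,\qquad0\le i<I,
\]
sum to at most $(1-2\zeta)V<A_0-A_I$. So there is a first $i<I$ with $A_i-A_{i+1}>\Delta_i$, and this $i$ has $A_i\ge2\zeta V$. Put $s=\zeta^i$, and take a subfamily of width $A_i$ in a ball of radius $s$.

\medskip\noindent\emph{Step 3: finding separated vectors.}
Apply Lemma~\ref{lem:steer} to this subfamily, with radius $s$, offset bound $\lambda/b$, and both weights equal to $2^{-1/2}$. Since $V^2\ge C\ell$,
\[
\lambda s[\log\{e+\lambda/(bs)\}]^{1/2}+\lambda s\le C_0s\ell^{1/2}\le\zeta Vs.
\]
In particular, the new $W_-$ is at least $\zeta V$, so the lemma applies. The square root in its conclusion is at least $W_--C_0/V\ge W_--\zeta V/I$. Condition on a successful outcome. We obtain a projection $P'$ and a set $T_2$ such that $|P'x_j|\le s$ on $T_2$, and $(P'x_j)_{j\in T_2}$ has width at least
\begin{equation}
\label{eq:gain}
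A_i-\zeta Vs-\zeta V/I\ \ge\ A_{i+1}+(1-5\zeta)Vs.
\end{equation}
Take a maximal $\zeta s/2$-separated subfamily of these projected vectors, and let $N$ be its size. It divides $T_2$ into $N$ groups whose projections lie in balls of radius $\zeta s/2$. Split each group into at most $\lceil2/\zeta\rceil$ parts, according to intervals of length $\zeta s$ in the coordinate removed by $P'$. In each part the $x_j$ lie in a ball of radius $\zeta s$, so their projections have width at most $A_{i+1}$. Comparing (W2) with \eqref{eq:gain} and using \eqref{eq:V}, we get
\begin{equation}
\label{eq:N}
2\log(\lceil2/\zeta\rceil N)\ge(1-5\zeta)^2V^2\ge\log\kappa+C\ell.
\end{equation}

\medskip\noindent\emph{Step 4: hitting zero.}
Put $\rho=brs\le1$. On the separated subfamily, $y_j=m_j''+\ip{u_j}{G''}$, where $G''$ is standard Gaussian, $u_j=2^{-1/2}brP'x_j$ and $|m_j''|\le\lambda\rho$. The $u_j$ have norm at most $\rho$ and are $\zeta\rho/4$-separated. By (W2), $2\zeta V\le A_i\le s(2\log p)^{1/2}$. So the second part of \eqref{eq:V} gives $\rho\ge(\log ep)^{-1/2}$ for large $C$.

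Take $c_1$ and $C_1$ from Lemma~\ref{lem:second} with $c_0=\zeta/4$ and $K=\lambda$, and require $c_2,\eta\le c_1$. These choices do not depend on $C$, and they give $t\le c_1\rho$. By Lemma~\ref{lem:lattice}(b), the events $\{\vartheta_j=0\}$ have the conditional probabilities required in Lemma~\ref{lem:second}. By \eqref{eq:N}, for large $C$,
\[
N\ge(\zeta/3)\,\kappa^{1/2}(e+\log p)^{C/2}\ge C_1(1+1/h).
\]
So some $\vartheta_j$ vanishes with conditional probability at least $1-\delta$. The reduction to $\vartheta$ and Steps~1, 3 and 4 each cost at most $\delta$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

The first claim is \eqref{eq:local} with $T=\{1,\ldots,p\}$ and $r=1$, so we prove \eqref{eq:local}. Choose $\delta>0$ so small that $\alpha+4\delta<\omega-4\delta$ and, for every $\nu$,
\[
\sigma_1:=q(\alpha+4\delta)/q(\omega-4\delta)\le(1+\eps)/R.
\]
Note that $\sigma_1\le1$. Put $s^2=1/\eps$ and $b^2=s^2/(1+s^2)=1/(1+\eps)$. Choose $\lambda$ so that a $\nm(0,1+s^2)$ variable exceeds $\lambda$ in absolute value with probability at most $\delta$.

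Let $Q$ be the law of the index in $T$ that maximizes $Z_j$. If $T'\subseteq T$ and $Q(T')\ge\delta$, then the maxima over $T'$ and $T$ agree with probability at least $\delta$. So (W1) gives
\begin{equation}
\label{eq:fraction}
W(T')\ge W(T)-C.
\end{equation}
Let $\hat J$ be valid, let $\tau>\tau(\hat J)$, and put $m=\tau\sigma_1+\lambda$. Define
\[
\hat T=\{j\in T\cap\hat J:|\hat\theta_j-m|\le\lambda\}.
\]
Let $\psi(x)$ be the probability that $Q(\hat T)\ge\delta$ when $\hat\sigma=x$ and $\hat\theta$ has the reference law $\nm(m\mathbf 1,(1+s^2)L)$, where $\mathbf 1$ is the vector of ones. We compare two priors that both give $\hat\theta$ this law, the second one approximately.

\medskip\noindent\emph{A continuous prior.}
Let $\sigma=\sigma_1$ and $\theta\sim\nm(m\mathbf 1,(1+s^2-\sigma_1^2)L)$. Then $\hat\theta$ has the reference law. For each $j\in T$ we have $\theta_j\ge\tau\sigma_1$ with probability at least $1-\delta$, so $\prob(j\in\hat T)\ge\omega-2\delta$. Hence $\E\,Q(\hat T)\ge\omega-2\delta$, and
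\begin{equation}
\label{eq:power}
\E\,\psi(\sigma_1S)\ge\omega-3\delta.
\end{equation}

\medskip\noindent\emph{A lattice prior.}
Take $h$ from Theorem~\ref{thm:hit}, with $c$ small enough that Lemma~\ref{lem:lattice} applies to $L$ with $\eta=\delta$. Let $\sigma=1$ and $\theta\sim\D_{bh}(m\mathbf 1,s^2L)$. With $\bar m=m\mathbf 1+b^2(\hat\theta-m\mathbf 1)$, we have
\[
\phi_{s^2L}(\theta-m\mathbf 1)\,\phi_L(\hat\theta-\theta)=\phi_{(1+s^2)L}(\hat\theta-m\mathbf 1)\,\phi_{b^2L}(\theta-\bar m).
\]
Summing over the lattice and using Lemma~\ref{lem:lattice}(a) twice shows that the density of $\hat\theta$ is $e^{\pm\delta}$ times the reference density. The identity also shows that, given the data and the randomization, $\theta/b\sim\D_h(\bar m/b,L)$. On $\hat T$ we have $|\bar m_j|/b\le M:=(m+\lambda)/b$. Suppose that, with $C$ large,
\begin{equation}
\label{eq:suppose}
(1-\eps)\{W(T)-C\}_+^2\ge M^2+r^2(\log\kappa+C\ell)+C.
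\end{equation}
Whenever $Q(\hat T)\ge\delta$, Theorem~\ref{thm:hit} then applies to $\hat T$, by \eqref{eq:fraction}. So, with conditional probability at least $1-\delta$, a selected coefficient is zero. Validity gives $\alpha\ge(1-\delta)e^{-\delta}\,\E\,\psi(S)$, whence $\E\,\psi(S)\le\alpha+4\delta$.

\medskip\noindent\emph{Comparison.}
Thus $\psi$ is a test of $\sigma=1$ against $\sigma=\sigma_1$, based on $\hat\sigma$, with level $\alpha+4\delta$. For finite $\nu$, the Neyman--Pearson lemma bounds its power by $\prob\{\sigma_1S\le q(\alpha+4\delta)\}=\omega-4\delta$. For $\nu=\infty$ we have $\sigma_1=1$, and the power is at most $\alpha+4\delta$. Either bound contradicts \eqref{eq:power}, so \eqref{eq:suppose} is false. Now $M^2\le(1+\eps)^4(\tau/R)^2+C$ and $\{W(T)-C\}_+^2\ge(1-\eps)W(T)^2-C'$. Enlarging $C$, we get
\[
(1+\eps)^4(\tau/R)^2\ge(1-2\eps)W(T)^2-r^2(\log\kappa+C\ell)-C.
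\]
Let $\tau\downarrow\ts$. If $\ts/R\ge W(T)$, then \eqref{eq:local} is trivial. Otherwise the left side is at most $(\ts/R)^2+15\eps W(T)^2$, and \eqref{eq:local} follows on replacing $\eps$ by $\eps/17$.

\subsection{Proof of Theorem~\ref{thm:attain}}
\label{A:attain}

Take $d=\lceil(\log p)^{3/2}\rceil$ for part (a) and $d=\lceil32\log p\rceil$ for part (b). For large $p$ we have $\nu\ge d$. Put $s=p^{-\gamma/2}$ and $\eta=2s(\log p)^{1/2}$. Let $A$ be a $p\times d$ matrix whose rows $a_j$ are independent and uniform on the unit sphere, and set
\[
L=(1-s^2)AA^\top+s^2I.
\]
Then $\kappa\le s^{-2}=p^\gamma$.

\medskip\noindent\emph{Step 1: properties of $A$.}
Since $\prob\{|\ip{a_i}{a_j}|\ge u\}\le2e^{-du^2/2}$, with probability tending to one all off-diagonal entries of $L$ are at most $(8\log p/d)^{1/2}$ in absolute value. Comparison with independent coordinates, by (W3), then gives $w^2\sim2\log p$ in case (a) and $w\ge c(\log p)^{1/2}$ in case (b).

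Let $\Lambda=(\eta d^{-1/2})\ZZ^d$. Call a sequence of points \emph{spread} if each one is at distance at least $1$ from the affine hull of its predecessors; the distance to the empty set is infinite. Say that a set of points \emph{$k$-catches} $j$ if it contains a spread sequence $g_0,\ldots,g_k$ with $|\ip{a_j}{g_i-g_0}|\le4\eta$ for all $i$. We claim that, with probability tending to one, the following holds for all $m\ge1$ and $1\le k\le(\log p)^{1/2}$: any $m$ points of $\Lambda$ with diameter at most $d^3$ $k$-catch at most
\begin{equation}
\label{eq:catch}
2pm^{k+1}(8\eta d^{1/2})^k+Cmd\log p
\end{equation}
indices, where $C=C(\gamma)$. This is a quantitative relative of the degrees-of-freedom counts for hyperplanes with generic normals in \citet{whiteley}.

To prove the claim, fix a spread sequence. The projection of $a_j$ onto the span of the $g_i-g_0$ has density at most $d^{k/2}$. The $k$ constraints confine it to a set of volume at most $(8\eta)^k$, because the Gram--Schmidt lengths of the $g_i-g_0$ are at least $1$. So the number of indices caught by $m$ fixed points is binomial, with mean at most $pm^{k+1}(8\eta d^{1/2})^k$. A binomial variable exceeds twice its mean by more than $u$ with probability at most $e^{-u}$. Up to translation there are at most $p^{C'md}$ choices of the points. With $u=Cmd\log p$ and $C$ large, the failure probability for given $(m,k)$ is at most $p^{-m}$, and we sum over $m$ and $k$.

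Fix a matrix $A$ of rank $d$ with all these properties, and fix an integer $k\ge1$. From now on $p$ is large, and constants may depend on $(k,\gamma,\alpha,\omega)$.

\medskip\noindent\emph{Step 2: attaching flats to slabs.}
Let $\Gamma\subset\Lambda$ have diameter at most $d^3$, let $b\in\RR^p$, and put
\[
f_j(x)=b_j+\ip{a_j}{x},\qquad H_j=\{g\in\Gamma:|f_j(g)|\le2\eta\}.
\]
A \emph{flat for $j$} is the affine hull $F_j$ of a spread sequence of at most $k$ points of $H_j$; it may be empty. We claim that there is a random choice of $(F_1,\ldots,F_p)$ such that, for every $g\in\Gamma$,
\begin{equation}
\label{eq:flats}
\E\,\#\{j:g\in H_j,\ \dist(g,F_j)\ge1\}\le N_0:=C\{d\log^2p+p(\eta d^{1/2})^{k/(k+1)}\}.
\end{equation}
There are finitely many choices of $g$ and of the flats. By the minimax theorem, it suffices to achieve this bound on average over $g\sim\Pi$, for each distribution $\Pi$ on $\Gamma$.

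Draw an infinite independent sample from $\Pi$. For each $j$, scan the sample and accept a point if it lies in $H_j$ and is at distance at least $1$ from the affine hull of the points accepted so far. Let $F_j$ be the hull of the first $k$ accepted points, or of all of them if there are fewer. Put
\[
r_j=\Pi\{g\in H_j:\dist(g,F_j)\ge1\}.
\]
We must bound $\sum_j\E\,r_j$. If fewer than $k$ points are accepted, then $r_j=0$ almost surely. Given the first $k$ accepted points, the first $k+1$ waiting times are geometric with success probabilities at least $r_j$. So, if $r_j>1/m$, the first $2(k+1)m$ sample points $k$-catch $j$ with conditional probability at least $1/2$. By \eqref{eq:catch},
\[
\sum_j\prob(r_j>1/m)\le C\{pm^{k+1}(\eta d^{1/2})^k+md\log p\}.
\]
Let $m_0$ be a power of two within a factor two of $(\eta d^{1/2})^{-k/(k+1)}$. Then
\[
\sum_j\E\,r_j\le\frac p{m_0}+\sum_{m=2,4,\ldots,m_0}\frac2m\sum_j\prob(r_j>1/m)\le N_0,
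\]
which proves \eqref{eq:flats}. The distribution of the flats can be chosen as a function of the finite sets $\Gamma,H_1,\ldots,H_p$, so no measurability question arises.

\medskip\noindent\emph{Step 3: the selector.}
Let $\delta=\min(\alpha,1-\omega)/6$, and choose $\lambda$ with $2e^{-\lambda^2/2}\le\delta$. Put $\bar\sigma=\hat\sigma/q(\delta)$ and $y=\hat\theta/\bar\sigma$. Write $y=b+Ax$, with $b$ orthogonal to the range of $A$. Tile $\RR^d$ by cubes of side $d^2$, with a uniform random shift. Let $\Gamma$ consist of the points of $\Lambda$ within $\eta$ of the cube containing $x$. Draw flats as in Step~2, and select $j$ if
\[
|y_j|>t_0:=1+\{2\log(2N_0/\delta)\}^{1/2}\quad\text{and}\quad\dist(x,F_j)>d^{1/2}+\lambda+2.
\]

For the analysis, write $Z=(1-s^2)^{1/2}AG+s\xi$, with $G$ and $\xi$ independent standard Gaussians. Since $\nu\ge d$, with probability at least $1-2\delta-o(1)$,
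\[
1-Cd^{-1/2}\le\sigma/\bar\sigma\le1\quad\text{and}\quad s\|\xi\|_\infty\le\eta.
\]
Condition on such values of $\hat\sigma$ and $\xi$. Then $b$ is fixed, and so is the point $\mu$ defined by $(\theta+\sigma s\xi)/\bar\sigma=b+A\mu$. Moreover,
\[
x=\mu+\sigma'G,\qquad y_j=f_j(x),\qquad|f_j(\mu)-\theta_j/\bar\sigma|\le\eta,
\]
where $1-Cd^{-1/2}\le\sigma'\le1$. The points $x$ and $\mu$ lie in different cubes with probability at most $\E\|G\|_1/d^2\le1/d$. At this cost we may use the cube containing $\mu$ instead. The flats are then independent of $G$.

\medskip\noindent\emph{Step 4: validity.}
Take $g\in\Gamma$ within $\eta$ of $\mu$. If $\theta_j=0$, then $g\in H_j$. The event $|G|\le d^{1/2}+\lambda$ has probability at least $1-\delta$, and on it no $j$ with $\dist(g,F_j)<1$ is selected. By \eqref{eq:flats}, the expected number of other indices with $\theta_j=0$ is at most $N_0$. Given the flats, each of them has $|y_j|>t_0$ with probability at most $\delta/N_0$. So the probability of a false selection is at most $4\delta+o(1)\le\alpha$, uniformly in $(\theta,\sigma)$.

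\medskip\noindent\emph{Step 5: power.}
Suppose that $|\theta_j|/\bar\sigma\ge\max(t_0+\lambda+1,C_2d^{1/4})$, with $C_2$ large. Then $|y_j|>t_0$ with probability at least $1-\delta$. If $F_j$ is empty, nothing more is needed. Otherwise let $g_0,g_1,\ldots$ be the spread sequence that defines $F_j$, and let $u_1,u_2,\ldots$ be the Gram--Schmidt basis obtained from the $g_i-g_0$. Then
\[
|\ip{a_j}{u_i}|\le4\eta+d^3\sum_{l<i}|\ip{a_j}{u_l}|,
\]
so $|\ip{a_j}{u_i}|\le4\eta(1+d^3)^{i-1}$. The projection $\mu'$ of $\mu$ onto $F_j$ is within $d^3$ of $g_0$. Since $\eta$ is polynomially small in $p$, it follows that $f_j(\mu')=o(1)$. Thus $\Delta=\mu-\mu'$ satisfies $|\Delta|\ge C_2d^{1/4}-1$.

Let $P$ project onto the directions orthogonal to $F_j$; its rank is at least $d-k$. With probability at least $1-2\delta$,
\[
\dist(x,F_j)^2=|\Delta+\sigma'PG|^2\ge|\Delta|^2-2\lambda|\Delta|+d-Cd^{1/2}.
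\]
This exceeds $(d^{1/2}+\lambda+2)^2$ if $C_2$ is large. Altogether, $j$ is missed with probability at most $5\delta+o(1)\le1-\omega$. Therefore
\[
\ts\le\{1+o(1)\}\max(t_0+\lambda+1,\,C_2d^{1/4}),\qquad
t_0^2\le\{2+o(1)\}\Bigl(1-\frac{k\gamma}{2k+2}\Bigr)_+\log p+O(\log\log p).
\]

In case (a), $d^{1/4}=o(w)$. Letting $p\to\infty$ and then $k\to\infty$ gives $\limsup\ts/w\le(1-\gamma/2)_+^{1/2}$. Theorem~\ref{thm:lower} gives the matching lower limit, and $\tc\sim w$ by Proposition~\ref{prop:cube}, since $R\to1$. In case (b), choose $k$ with $k\gamma\ge2k+2$. Then $\ts\le C(\log p)^{1/4}$, while $\tc\sim w\ge c(\log p)^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:ratio}}
\label{A:ratio}

For the lower bound, apply Theorem~\ref{thm:attain}(b) with $\gamma=3$ and $p=\lfloor\min(\bar p,\bar\kappa^{1/3})\rfloor$. If this $p$ is below a fixed constant, use $\tc/\ts\ge1$ instead.

For the upper bound, recall from Proposition~\ref{prop:cube} that $\ts\ge c$ and $\tc\le C(1+w)$. We first show, by the chi-square method \citep{ingster}, that every non-empty $T$ satisfies
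\begin{equation}
\label{eq:detect}
W(T)\le C\ts\,(\log e|T|)^{1/4}.
\end{equation}
Let $J$ maximize $\ip{v_j}{G}$ over $T$. Put $Q_j=\prob(J=j)$ and, when $Q_j>0$, put $x_j=\E(G\mid J=j)$. By Jensen's inequality, $\E\,e^{\ip{u}{x_J}}\le e^{|u|^2/2}$ for all $u$. Taking $u=x_j$ gives $e^{|x_j|^2/2}\le1/Q_j$. Also, $\ip{v_J}{x_J}$ is the conditional mean of the maximum given $J$, so it has mean $W(T)$ and variance at most $1$.

Put $\delta=(\omega-\alpha)/3$ and $a^4=\delta^2/\log e|T|$. Let $\sigma=1$, and give $\theta$ the prior $\theta_i=a\ip{v_i}{x_J}$, $i=1,\ldots,p$. With $J'$ an independent copy of $J$, the chi-square divergence of the resulting data law from that at $\theta=0$ satisfies
\[
1+\chi^2=\E\,e^{a^2\ip{x_J}{x_{J'}}}\le\E\,e^{a^4|x_{J'}|^2/2}\le\sum_jQ_j^{1-a^4}\le|T|^{a^4}\le e^{\delta^2}.
\]
So the total variation distance is at most $\delta$, and a valid selector is non-empty with probability at most $\alpha+\delta$ under the prior. But by Chebyshev's inequality, $\theta_J\ge a\{W(T)-\delta^{-1/2}\}$ with probability at least $1-\delta$. A selector with smaller resolution than this would be non-empty with probability at least $\omega-\delta>\alpha+\delta$. Hence $\ts\ge a\{W(T)-\delta^{-1/2}\}$, which gives \eqref{eq:detect}. In particular, $w\le C\ts(\log ep)^{1/4}$.

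It remains to prove that $w\le C\ts(\log e\kappa)^{1/4}$. Put $K=\log\kappa+\ell\ge1$. By \eqref{eq:local} with $\eps=1/2$, any subfamily in a ball of radius $r>0$ satisfies
\begin{equation}
\label{eq:cluster}
W(T)\le C(\ts+rK^{1/2});
\end{equation}
for $r>1$ use the unit ball. Suppose that $w\ge C_3(\log e\kappa)^{1/2}$, with $C_3$ large. Then \eqref{eq:ell}, together with \eqref{eq:cluster} for the whole family, gives $w\le C\ts$. So we may assume the opposite, in which case $K\le C\log e\kappa$ by \eqref{eq:ell}.

Let $N=\lceil e^K\rceil$. If $p\le N$, then \eqref{eq:detect} finishes the proof. Otherwise choose a set $T_0$ of $N$ vectors greedily, each as far as possible from those already chosen. Let $r$ be the largest distance from any $v_j$ to this set. The chosen vectors are $r$-separated, so $r(\log N)^{1/2}\le CW(T_0)$ by (W3). Assign each $v_j$ to a nearest chosen vector, giving clusters $T_1,\ldots,T_N$. Write $v_j$ as that vector plus a residual, and apply (W2) to the residuals. With \eqref{eq:cluster} and \eqref{eq:detect}, this gives
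\[
w\le W(T_0)+\max_{i\ge1}W(T_i)+r(2\log N)^{1/2}\le C\{\ts+W(T_0)\}\le C\ts K^{1/4},
\]
as required.

\begin{thebibliography}{99}

\bibitem[Addario-Berry et~al.(2010)]{abdl}
Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.}, 38:3063--3092.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chatterjee et~al.(2013)]{cdd}
Chatterjee, S., Dembo, A., and Ding, J. (2013). On level sets of Gaussian fields. {\tt arXiv:1310.5175}.

\bibitem[Dubey and Huo(2026)]{dubey}
Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. {\tt arXiv:2604.10986}.

\bibitem[Fisher(1935)]{fisher}
Fisher, R.~A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.

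\bibitem[Fromont et~al.(2016)]{flr}
Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. \emph{Ann. Statist.}, 44:2533--2563.

\bibitem[Gentry et~al.(2008)]{gpv}
Gentry, C., Peikert, C., and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. In \emph{Proc. 40th ACM STOC}, pages 197--206.

\bibitem[Hall and Jin(2010)]{halljin}
Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.}, 38:1686--1732.

\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Lehmann et~al.(2005)]{lrs}
Lehmann, E.~L., Romano, J.~P., and Shaffer, J.~P. (2005). On optimality of stepdown and stepup multiple test procedures. \emph{Ann. Statist.}, 33:1084--1108.

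\bibitem[Martin and Liu(2013)]{imbasics}
Martin, R. and Liu, C. (2013). Inferential models: A framework for prior-free posterior probabilistic inference. \emph{J. Amer. Statist. Assoc.}, 108:301--313.

\bibitem[Martin et~al.(2014)]{mxzl}
Martin, R., Xu, H., Zhang, Z., and Liu, C. (2014). Valid uncertainty quantification about the model in a linear regression setting. {\tt arXiv:1412.5139}.

\bibitem[Meinshausen et~al.(2011)]{mmb}
Meinshausen, N., Maathuis, M.~H., and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.}, 39:3369--3391.

\bibitem[Micciancio and Regev(2007)]{mr}
Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37:267--302.

\bibitem[Peikert(2010)]{peikert}
Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. In \emph{Advances in Cryptology, CRYPTO 2010}, pages 80--97.

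\bibitem[Rosset et~al.(2022)]{rosset}
Rosset, S., Heller, R., Painsky, A., and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. \emph{J. R. Stat. Soc. Ser. B}, 84:1105--1128.

\bibitem[Shaffer(1986)]{shaffer}
Shaffer, J.~P. (1986). Modified sequentially rejective multiple test procedures. \emph{J. Amer. Statist. Assoc.}, 81:826--831.

\bibitem[Talagrand(2014)]{talagrand}
Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

\bibitem[Westfall and Young(1993)]{wy}
Westfall, P.~H. and Young, S.~S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

\bibitem[Whiteley(1989)]{whiteley}
Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete Comput. Geom.}, 4:75--95.

\end{thebibliography}

\end{document}
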